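# FACTORIZED QUASI-NEWTON METHODS OF NEARLY OPTIMAL LOCAL R-ORDER FOR NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Ma and Kong proved local Q-superlinear convergence for a class of factorized quasi-Newton methods, assuming that the Hessian is positive definite and Lipschitz continuous at the solution. Under the same assumptions on the problem, we give two ways of using their updating formula that keep this conclusion and add a nearly optimal R-order, whatever the size of the residual. Both take unit steps and evaluate the residual and its Jacobian once per iteration. Let $\rho_n>1$ solve $t^n(t-1)=1$, where $n$ is the number of variables. The first method applies any formula of the convex class to at most $n$ combinations of earlier secant pairs. Its local R-order is at least $\rho_n$, with no independence assumption on the steps. The second makes one sized update per iteration. If its initial matrix does not exceed the Hessian, its local R-order is at least $1+(\log n-\log\log n+O(1))/n$, which is also the expansion of $\rho_n$. Conversely, for $n\ge2$ no deterministic method using the same information can guarantee an R-order above $\rho_{n-1}$.

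## 1. Introduction

We consider the minimization of

$$f(x)=\tfrac12\,r(x)^Tr(x),\tag{1}$$

where $r:R^n\to R^m$, $m\ge n$, is twice continuously differentiable. If $A(x)$ is the Jacobian matrix of $r$, the gradient and Hessian of $f$ are

$$g(x)=A(x)^Tr(x),\qquad G(x)=A(x)^TA(x)+\sum_{i=1}^m r_i(x)\nabla^2r_i(x).\tag{2}$$

The Gauss-Newton method omits the sum in (2). A factorized quasi-Newton method compensates for it by adding a correction $L_k$ to $A_k=A(x_k)$. With $g_k=g(x_k)$ and unit steps, the iteration is

$$J_k=A_k+L_k,\qquad B_k=J_k^TJ_k,\qquad \delta_k=-B_k^{-1}g_k,\qquad x_{k+1}=x_k+\delta_k.\tag{3}$$

The correction is computed from secant pairs $(\delta_k,\gamma_k)$, where

$$\gamma_k=g_{k+1}-g_k\quad\text{or}\quad\gamma_k=(A_{k+1}-A_k)^Tr(x_{k+1})+A_{k+1}^TA_{k+1}\delta_k.\tag{4}$$

Either choice is allowed below.

Yabe and Takahashi [17] introduced BFGS-like and DFP-like formulae for $L_k$. Xu, Ma and Kong [16] embedded them in a one-parameter class. They proved Q-linear and Q-superlinear convergence of its convex part when $x_1$ and $B_1$ are close to a solution $x^*$ and to $G(x^*)$ [16, Theorems 4.2 and 4.3]. Yabe and Yamaki [18] obtained similar results. The hybrid method of Fletcher and Xu [4] and the scaled methods of Huschens [7] and of Zhang, Chen and Deng [20] converge quadratically when $r(x^*)=0$. For nonzero residuals these works prove superlinear convergence.

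Explicit rates are known for unstructured methods. Error bounds of the form $(C/k)^{k/2}$ hold for the classical updates [8, 13] and for a corrected symmetric rank-one (SR1) method [19]. Greedy updates, which use second derivatives, give $\exp(-ck^2)$ [12]. None of these bounds implies that the R-order

$$\liminf_{k\to\infty}\big|\log\|x_k-x^*\|\big|^{1/k}$$

exceeds one.

Orders above one are known in other settings. Broyden's nonsymmetric method is $2n$-step quadratic [5], and so is the SR1 method under assumptions on the matrices it generates [9]. This gives the order $2^{1/(2n)}$. A recent preprint [10] proves doubly exponential convergence of a BFGS method with specially chosen curvature pairs.

To describe higher orders, define $\rho_n$, $\sigma_n$ and, for $n\ge2$, $\kappa_n$ as the roots greater than one of

$$\rho_n^{\,n}(\rho_n-1)=1,\qquad 2\sigma_n^{\,n}(\sigma_n-1)=1,\qquad(\kappa_n^{\,n-1}-1)(\kappa_n-1)=2.\tag{5}$$

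The sequential secant method has R-order at least $\rho_n$ if its steps stay uniformly linearly independent [11, Section 11.3]. Griewank, Schlenkrich and Walther [6] reach $\rho_n$ without that assumption, but their update needs products with the derivative of the system. For $g(x)=0$ these involve second derivatives of $r$. Brent's secant methods [1], which reuse a difference approximation for several steps, need only values of $g$. For $n\ge2$ their order per evaluation is below $\rho_n$, although it has the same leading terms for large $n$.

In this paper we strengthen the conclusion of [16] to a nearly optimal R-order. We keep the iteration (3) and the updating formula of [16], but change the data supplied to the formula. The results therefore concern two new methods built from that class. They are described in section 2, and section 3 shows that they are invariant under linear transformation.

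In section 4 both are proved to be locally Q-superlinearly convergent. Method I reuses earlier pairs, accepts any positive definite $B_1$, and has R-order at least $\rho_n$. To our knowledge, this order has not previously been proved with one first-derivative evaluation per iteration and no assumption on the steps. Method II uses only the newest pair, requires $B_1\preceq G(x^*)$, and has R-order at least $\sigma_n$.

In section 5 we prove that, for $n\ge2$, no deterministic method evaluating $r$ and $A$ once per iteration can guarantee an order above $\rho_{n-1}$. Even for infinitely differentiable residuals it cannot guarantee more than $\kappa_n$.

The assumptions on the problem are those of [16]. The point $x^*$ is a local minimizer, and:

**(A1)** There is a constant $\Lambda$ such that $\|G(x)-G(x^*)\|\le\Lambda\|x-x^*\|$ and $\|A(x)-A(x^*)\|\le\Lambda\|x-x^*\|$ near $x^*$.

**(A2)** $G(x^*)$ is positive definite.

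We write $\|\cdot\|$ for the 2-norm, and $X\preceq Y$ when $Y-X$ is positive semidefinite.

## 2. Factorized Updating Formulae

Let $J$ have full column rank, let $B=J^TJ$, and let $s^Ty>0$. For a real parameter $d$ put

$$z=(1-d)\frac{Bs}{s^TBs}+d\,\frac{y}{s^Ty},\qquad U_d(J;s,y)=J\left(I-sz^T+\frac{B^{-1}zy^T}{(s^Ty\cdot z^TB^{-1}z)^{1/2}}\right).\tag{6}$$

This is formula (33) of [16] with its three dependent parameters eliminated. The method analysed there is $J_{k+1}=U_d(A_{k+1}+L_k;\delta_k,\gamma_k)$.

Since $z^Ts=1$, the Gram matrix of (6) is

$$\begin{aligned}B_+&=(I-zs^T)B(I-sz^T)+\frac{yy^T}{s^Ty}\\&=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}+d^2\frac{vv^T}{s^TBs}\\&=B+\frac{wy^T+yv^T}{s^Ty}+(d^2-1)\frac{vv^T}{s^TBs},\end{aligned}\tag{7}$$

where $w=y-Bs$ and $v=w-(s^Tw/s^Ty)y$. Thus $B_+$ is the BFGS matrix plus a positive semidefinite term, and it is positive definite. The values $0\le d\le1$ give the convex class. Three properties will be used.

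**(P1)** If $y^Tp=s^TBp=0$, then $B_+p=Bp$.

**(P2)** If $0\le d\le1$, $\|y-s\|\le\frac12\|s\|$ and $\|B\|,\|B^{-1}\|\le K$, then

$$\|B_+\|,\ \|B_+^{-1}\|\le C,\qquad\|B_+-B\|\le C\|y-Bs\|/\|s\|,$$

where $C$ depends only on $K$ and $n$.

**(P3)** If $s^Tw>0$ and $d^2=s^Ty/s^Tw$, then $B_+=B+ww^T/s^Tw$.

Property (P1) follows from the second line of (7). In (P2) we may scale the pair so that $\|s\|=1$. The first bounds then follow by compactness, and the last from the third line of (7). In (P3) the final term of that line equals $vv^T/s^Tw$, and expanding it gives the result.

Both methods use the quantities

$$\lambda_k=\|J_k\delta_k\|,\qquad\omega_k=\lambda_k\log(1+1/\lambda_k).\tag{8}$$

Near $x^*$ the relative error of the pair $(\delta_k,\gamma_k)$ is $O(\lambda_k)$. The logarithm makes $\omega_k$ dominate this error without knowledge of $\Lambda$. Each method stops if $g_k=0$.

**Method I.** After the step (3), compute $L_{k+1}$ as follows.

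1. Set $J=A_{k+1}+L_1$ and $(s_j,y_j)=(\delta_j,\gamma_j)/(\lambda_j\omega_j)$ for $j=1,\dots,k$.
2. If $\max_j\|J_1s_j\|\le1$, set $L_{k+1}=J-A_{k+1}$ and finish. Otherwise let $(s,y)$ be a pair attaining the maximum, called the pivot.
3. Replace $J$ by $U_d(J;s,y)$, with any $d\in[0,1]$. Replace every pair $(s_j,y_j)$ by
$$\left(s_j-\frac{y^Ts_j}{s^Ty}\,s,\ \ y_j-\frac{s^Ty_j}{s^Ty}\,y\right),\tag{9}$$
and return to step 2.

The new vectors $s_j$ lie in the span of the old ones and are orthogonal to $y$, whereas $s$ is not. Hence this span loses a dimension at each pass, and step 3 is executed at most $n$ times. Projecting and adjusting pairs so that several secant equations can hold together goes back to Davidon [3] and Schnabel [14]. The weights and the pivot rule are what make an independence assumption unnecessary here.

**Method II.** Put $\omega_0=0$, $\tau_k=\omega_{k-1}+\omega_k$ and $\beta_k=(1+\tau_k)^{-1/2}$. After the step (3), set

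$$J_k^\#=\beta_k(A_{k+1}+L_k),\tag{10}$$

$$d_k=\left(\frac{\delta_k^T\gamma_k}{\delta_k^T\gamma_k-\|J_k^\#\delta_k\|^2}\right)^{1/2},\qquad L_{k+1}=U_{d_k}(J_k^\#;\delta_k,\gamma_k)-A_{k+1}.\tag{11}$$

By (P3) this is the SR1 member of (6), which lies outside the convex class. We shall prove that the denominator in (11) is positive. Sizing in order to keep an approximation on one side of the Hessian is the correction device of [12, 19], where the approximation is kept above the Hessian.

In the sized formula (40) of [16] the factor multiplies $L_k$ alone:

$$J_k^\#=A_{k+1}+\beta_kL_k.\tag{12}$$

Our analysis also covers (12), provided that $A_1^TJ_1=0$. Such a full rank $J_1$ exists when $m\ge2n$, and this can be arranged by appending zero residuals.

## 3. Invariance

**Theorem 3.1.** *Let $\tilde x=Tx+b$ with $T$ nonsingular. Start either method in the new variables from $\tilde x_1=Tx_1+b$ and $\tilde L_1=L_1T^{-1}$, making the same free choices in Method I. Then $\tilde x_k=Tx_k+b$ and $\tilde L_k=L_kT^{-1}$ as long as the iteration is defined.*

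*Proof.* We have $\tilde A=AT^{-1}$ and $\tilde g=T^{-T}g$. If the assertion holds up to index $k$, then $\tilde\delta_j=T\delta_j$ and $\tilde\gamma_j=T^{-T}\gamma_j$ for $j\le k$. The numbers $\lambda_j,\omega_j,\beta_k,d_k,\|J_1s_j\|$ and the coefficients in (9) are therefore unchanged. Finally, (6) gives

$$U_d(JT^{-1};Ts,T^{-T}y)=U_d(J;s,y)T^{-1},$$

which proves the assertion for $k+1$. ∎

Such a transformation changes only the constants in our convergence statements. In the lemmas and proofs of section 4 we therefore take

$$x^*=0,\qquad G(x^*)=I.\tag{13}$$

## 4. Convergence Properties

Write

$$e_k=\|x_k-x^*\|,\qquad q_k=e_{k+1}/e_k,\qquad\ell_k=|\log e_k|,\qquad u_k=\delta_k/\|\delta_k\|.$$

The letter $C$ denotes positive constants, independent of $k$, that may change from line to line. We begin with the estimates for one step.

**Lemma 4.1.** *Assume* (A1), (A2) *and* (13), *and let $K\ge1$. If $\|B_k\|,\|B_k^{-1}\|\le K$ and $e_k>0$ is sufficiently small, then the ratios $\|\delta_k\|/e_k$, $\lambda_k/e_k$ and $\omega_k/(e_k\ell_k)$ lie in $[C^{-1},C]$, and*

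$$\|A_{k+1}-A_k\|\le Ce_k,\qquad\|\gamma_k-\delta_k\|\le Ce_k^2,\qquad q_k\le C\big(\|(B_k-I)u_k\|+e_k\big).\tag{14}$$

*Here $C$ depends only on $K$ and the problem.*

*Proof.* By (A1), $g(x)=x+O(\|x\|^2)$. With (3) and (8), this bounds the three ratios and gives $e_{k+1}\le Ce_k$. The first estimate in (14) follows, and so does the second when $\gamma_k=g_{k+1}-g_k$. The other choice in (4) differs from this one by

$$A_{k+1}^TA_{k+1}\delta_k-A_k^T\big(r(x_{k+1})-r(x_k)\big)=O(e_k^2).$$

The last estimate follows from $x_{k+1}=(I-B_k)\delta_k+(x_k-g_k)$. ∎

The next lemma takes the place of an independence assumption. It bounds a product of errors along arbitrary directions. Its first part is the trace argument familiar from the SR1 method; see, for example, [15].

**Lemma 4.2.** *Let $D_1,\dots,D_N$ be positive definite $n\times n$ matrices and $u_1,\dots,u_N$ unit vectors. Put*

$$\mu_k=u_k^TD_ku_k,\qquad D_k'=D_k-D_ku_ku_k^TD_k/\mu_k.$$

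*Suppose that $D_{k+1}\preceq D_k'+t_kI$, with $t_k>0$, for $k<N$. Then*

$$\sum_{k=1}^N\mu_k\le\sum_{k=1}^N\|D_ku_k\|\le\operatorname{tr}D_1+n\sum_{k=1}^{N-1}t_k.\tag{15}$$

*If moreover the $t_k$ are nonincreasing and $N>n$, then*

$$\prod_{k=1}^N\mu_k\le2^{nN}\det(D_1+t_1I)\prod_{k=1}^{N-n}t_k.\tag{16}$$

*Proof.* For every vector $p$,

$$p^TD_k'p=\min_{a\in R}\,(p-au_k)^TD_k(p-au_k),\tag{17}$$

so $D_k'\succeq0$. Since $\mu_k\le\|D_ku_k\|$, we have

$$\operatorname{tr}D_k-\operatorname{tr}D_k'=\|D_ku_k\|^2/\mu_k\ge\|D_ku_k\|.$$

Summation gives (15).

For $t>0$ we have $D_k-D_k(D_k+tI)^{-1}D_k=tD_k(D_k+tI)^{-1}\preceq tI$. The determinant formula for a rank-one change therefore gives

$$\frac{\det(D_k'+tI)}{\det(D_k+tI)}=1-\frac{u_k^TD_k(D_k+tI)^{-1}D_ku_k}{\mu_k}\le\frac t{\mu_k}.$$

Put $\bar t_k=t_{\min(k,N-n)}$, $V_k=\det(D_k+\bar t_kI)$ and $V_k'=\det(D_k'+\bar t_kI)$. Then $V_k'\le V_k\bar t_k/\mu_k$. For $k<N$ we have $t_k+\bar t_{k+1}\le2\bar t_k$, so

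$$V_{k+1}\le\det(D_k'+2\bar t_kI)\le2^nV_k'.$$

Consequently

$$t_{N-n}^{\,n}\le V_N'\le2^{nN}V_1\prod_{k=1}^N\frac{\bar t_k}{\mu_k}.$$

The last $n$ factors $\bar t_k$ cancel the left side, and (16) follows. ∎

A product bound of this kind determines an R-order.

**Lemma 4.3.** *Let $0<e_k<1$, $e_k\to0$ and $\ell_k=-\log e_k$. Suppose that, for some $\alpha>0$ and $C\ge1$,*

$$e_{k+1}^{\,\alpha}\le C^k\prod_{j=1}^{k-n}e_j\ell_j^2\qquad(k>n).\tag{18}$$

*Let $t>1$ solve $\alpha t^n(t-1)=1$. Then $\ell_k\ge ct^k$ for some $c>0$ and all $k$.*

*Proof.* Put

$$\eta_j=\frac{2\log\ell_j+(n+1)\log C}{\ell_j},\qquad S_k=\sum_{j=1}^k(1-\eta_j)\ell_j.$$

Then $\eta_j\to0$, $\eta_j>0$ for large $j$, and $S_k\to\infty$. Since $k\le(n+1)(k-n)$ for $k>n$, inequality (18) gives $\alpha\ell_{k+1}\ge S_{k-n}$. Hence, for large $k$,

$$S_{k+1}\ge(1-\eta_{k+1})(S_k+S_{k-n}/\alpha).$$

Let $m_k=\min_{k-n\le j\le k}S_jt^{-j}$. Because $t^{k+1}=t^k+t^{k-n}/\alpha$, we obtain $m_{k+1}\ge(1-\eta_{k+1})m_k>0$ for large $k$.

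As $\eta_k\to0$, this shows that $S_k$, and hence $\ell_k$, grows at least geometrically. Therefore $\sum|\eta_k|<\infty$. The same inequality now bounds $m_k$ away from zero for large $k$, so $\ell_k\ge ct^k$ for large $k$. Decreasing $c$ covers the remaining indices. ∎

We can now prove the main convergence result.

**Theorem 4.4.** *Assume* (A1) *and* (A2), *and let $K\ge1$. There are $\epsilon,C>0$ with the following property. If*

$$\|x_1-x^*\|\le\epsilon,\qquad K^{-1}G(x^*)\preceq B_1\preceq KG(x^*),$$

*then Method I is well defined, and $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded. Either $x^*$ is reached in finitely many steps, or*

$$\sup_kq_k\le C\big(\|B_1-G(x^*)\|+1/\ell_1\big),\qquad\lim_{k\to\infty}q_k=0,\tag{19}$$

*and there is $c>0$ such that*

$$\|x_k-x^*\|\le\exp(-c\rho_n^{\,k})\qquad(k\ge1).\tag{20}$$

The two statements in (19) contain the Q-linear and Q-superlinear conclusions of [16]. In particular, every quotient is below a prescribed $\theta\in(0,1)$ when $x_1$ and $B_1$ are accurate enough.

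*Proof.* Let $K_1\ge2K$ bound the norms obtained by applying (P2) at most $n$ times, starting from the bound $2K$. We prove by induction on $N$ that

$$\|B_k\|,\ \|B_k^{-1}\|\le K_1,\qquad e_k\le M2^{-k}e_1\qquad(k\le N).\tag{21}$$

The constant $M\ge2$ will be fixed below. During the induction the constants $C$ do not depend on $M$ or $N$. The radius $\epsilon$ is chosen after $M$, and in particular so that $Me_1\le\sqrt{e_1}<1$.

The case $N=1$ is clear. Assume (21), with $e_k>0$ for $k\le N$.

*The inner loop.* Consider the computation of $L_{k+1}$ for some $k\le N$. Its starting matrix is $J_1+O(Me_1)$. For small $\epsilon$, the Gram matrix of this matrix and the inverse Gram matrix have norms at most $2K$. By Lemma 4.1 the initial pairs satisfy

$$\|y_j-s_j\|\le C/\ell_j\le C/\ell_1.$$

Suppose that at some pass all pairs satisfy $\|y_j-s_j\|\le\xi\le\frac12K^{-1/2}$. The pivot rule gives $\|s\|>K^{-1/2}$ and $\|s_j\|\le K\|s\|$. Hence $\|y-s\|\le\frac12\|s\|$ and $s^Ty\ge\frac12\|s\|^2$. The coefficients $a_j=y^Ts_j/s^Ty$ and $b_j=s^Ty_j/s^Ty$ in (9) satisfy

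$$|a_j|\le3K,\qquad|b_j-a_j|=\frac{|s^T(y_j-s_j)-(y-s)^Ts_j|}{s^Ty}\le\frac{2(1+K)\xi}{\|s\|}.$$

After (9), the difference of the two members of pair $j$ is

$$(y_j-s_j)-a_j(y-s)-(b_j-a_j)y,$$

whose norm is at most $10K\xi$.

There are at most $n$ passes. For small $\epsilon$, all differences therefore stay below $C/\ell_1\le\frac12K^{-1/2}$, and (P2) applies at every pass. Thus $L_{k+1}$ is defined, $\|B_{k+1}\|,\|B_{k+1}^{-1}\|\le K_1$, and

$$\|B_{k+1}-I\|\le C\big(\|B_1-I\|+1/\ell_1\big).\tag{22}$$

Let $(s,y)$ be a pivot and $(s',y')$ a later one. By (9), $y^Ts'=s^Ty'=0$. The equation $Bs=y$ holds just after $(s,y)$ is used, and (P1) shows that later passes preserve it. So $\|(B_{k+1}-I)s\|\le1$ for every pivot.

Each initial $s_j$ is a combination of at most $n$ pivots, with coefficients bounded by $3K$, plus a remainder of norm at most $K^{1/2}$. Hence $\|(B_{k+1}-I)\delta_j\|\le C\lambda_j\omega_j$, that is,

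$$\|(B_{k+1}-I)u_j\|\le Ce_j\ell_j\qquad(j\le k).\tag{23}$$

*Reduction to Lemma 4.2.* For $k\le N$ put

$$\pi_k=e_k^2\ell_k^4,\qquad P_k=I+\sum_{j<k}u_ju_j^T/\pi_j,\qquad D_k=P_k^{-1}+2\pi_kI.$$

By (21), $\ell_j\ge j\log2$. Hence (23) gives

$$\operatorname{tr}\big[(B_k-I)P_k(B_k-I)\big]\le C+C\sum_{j<k}\ell_j^{-2}\le C.$$

It follows that $\|(B_k-I)u_k\|^2\le Cu_k^TP_k^{-1}u_k$, and then (14) gives

$$q_k^2\le C\mu_k,\qquad\mu_k=u_k^TD_ku_k.\tag{24}$$

For $k<N$ and any vector $p$, the Sherman-Morrison formula gives

$$p^TP_{k+1}^{-1}p=\min_{a\in R}\big\{(p-au_k)^TP_k^{-1}(p-au_k)+\pi_ka^2\big\}.$$

Since $a^2\le2\|p-au_k\|^2+2\|p\|^2$, comparison with (17) yields $P_{k+1}^{-1}\preceq D_k'+2\pi_kI$. Thus

$$D_{k+1}\preceq D_k'+2(\pi_k+\pi_{k+1})I.\tag{25}$$

*Convergence.* We have $\sum_{k\le N}\pi_k\le C$, because $e_k\le2^{-k}$. By (15), (24) and (25), $\sum_{k\le N}q_k^2\le C_1$, where $C_1$ is independent of $M$ and $N$. The inequality $q\le\frac12\exp(2q^2)$ now gives

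$$e_j\le\exp(2C_1)\,2^{k-j}e_k\qquad(k\le j\le N+1).\tag{26}$$

The choice $M=2\exp(2C_1)$ closes the induction. If the run is infinite, then $\sum q_k^2<\infty$. Together with (14) and (22), this proves (19).

*The order.* By (26), the nonincreasing sequence $t_k=4\sup_{j\ge k}\pi_j$ satisfies $t_k\le C\pi_k$. From (16), (24) and (25) we obtain

$$(e_{k+1}/e_1)^2=\prod_{j=1}^kq_j^2\le C^k\prod_{j=1}^{k-n}e_j^2\ell_j^4\qquad(k>n).$$

Lemma 4.3 with $\alpha=1$ proves (20). ∎

A single update per iteration gives an order that is only slightly smaller when $n$ is large.

**Theorem 4.5.** *Assume* (A1) *and* (A2), *and let $K\ge1$. There are $\epsilon,C>0$ such that, if*

$$\|x_1-x^*\|\le\epsilon,\qquad K^{-1}G(x^*)\preceq B_1\preceq G(x^*),$$

*then the conclusions of Theorem 4.4 hold for Method II, with $\sigma_n$ in place of $\rho_n$. If also $A_1^TJ_1=0$, the same is true with* (12) *in place of* (10).

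Any full rank $J_1$ satisfies the condition on $B_1$, for some $K$, after multiplication by a small enough positive number. For the starting matrices of [16], which have $B_1$ close to $G(x^*)$, the factor $1/\sqrt2$ suffices.

*Proof.* Put $\bar G_0=I$ and$$\bar G_k=I+p_ku_k^T+u_kp_k^T-(p_k^Tu_k)u_ku_k^T,\qquad p_k=(\gamma_k-\delta_k)/\|\delta_k\|.$$

Then $\bar G_k$ is symmetric and $\bar G_k\delta_k=\gamma_k$. Whenever Lemma 4.1 applies, $\bar G_k=I+O(e_k)$. With the same conventions about $M$, $C$ and $\epsilon$ as before, we prove by induction that

$$(2K)^{-1}I\preceq B_k\preceq\bar G_{k-1}\preceq2I,\qquad e_k\le M2^{-k}e_1\qquad(k\le N).\tag{27}$$

This holds for $N=1$. Assume it for $N$, with $e_k>0$ for $k\le N$. Lemma 4.1 gives

$$\sum_{k\le N}\tau_k\le C\sqrt{Me_1}.\tag{28}$$

Below, $o(\tau_k)$ denotes a term whose norm divided by $\tau_k$ tends to zero with $\epsilon$, uniformly in $k$ and $N$. Since $e_j\le C\omega_j/\ell_j$, both $e_k$ and $\bar G_k-\bar G_{k-1}$ are $o(\tau_k)$. For $B_k^\#=J_k^{\#T}J_k^\#$ we claim that

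$$B_k^\#=(1+\tau_k)^{-1}B_k+o(\tau_k)\qquad(k\le N).\tag{29}$$

For (10), this follows from $J_k^\#=\beta_kJ_k+O(e_k)$.

For (12), we have

$$J_k^\#=\beta_kJ_k+(1-\beta_k)A_{k+1}+O(e_k)=J_k+O(\tau_k).$$

Let $\Pi_k$ be the orthogonal projector onto the column space of $J_k$. Formula (6) preserves column spaces, so $\|\Pi_{k+1}-\Pi_k\|\le C\tau_k$ for $k<N$. Since $A_1^T\Pi_1=0$, it follows from (28) that

$$\|A_{k+1}^TJ_k\|=\|A_{k+1}^T\Pi_kJ_k\|\le C\sqrt{Me_1}.$$

As $0\le1-\beta_k\le\tau_k$, this proves (29) in the second case.

Now put

$$D_k=\bar G_k-B_k^\#=(\bar G_{k-1}-B_k)+F_k.$$

By (29), $F_k=\tau_k(1+\tau_k)^{-1}B_k+o(\tau_k)$. For small $\epsilon$ we therefore have

$$\frac{\tau_k}{8K}I\preceq F_k\preceq3\tau_kI,\qquad D_k\succeq\frac{\tau_k}{8K}I,\qquad B_k^\#\succeq B_k-3\tau_kI\succ0.\tag{30}$$

The denominator in (11) equals $\delta_k^TD_k\delta_k>0$, so the update is defined. By (P3), in the notation of Lemma 4.2,

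$$B_k^\#\preceq B_{k+1}=\bar G_k-D_k'\preceq\bar G_k.$$

In particular,

$$B_{N+1}\succeq\Big(K^{-1}-3\sum_{k\le N}\tau_k\Big)I\succeq(2K)^{-1}I,$$

which proves the matrix inequalities in (27) for $N+1$. Also

$$D_{k+1}=D_k'+F_{k+1}\preceq D_k'+3\tau_{k+1}I\qquad(k<N).\tag{31}$$

Next, $I-B_k=D_k+O(\tau_k)$, and $\tau_k\le8K\|D_ku_k\|$ by (30). Hence (14) gives $q_k\le C\|D_ku_k\|$. By (15), (28) and (31),

$$\sum_{k\le N}q_k\le C\big(\operatorname{tr}(I-B_1)+\sqrt{Me_1}\big).\tag{32}$$

So $\sum_{k\le N}q_k^2\le C_1$, with $C_1$ independent of $M$ and $N$. Inequality (26) follows as before and closes the induction. For an infinite run, (32) implies (19).

Finally, $0\prec D_k\preceq2I$ gives $q_k^2\le C\mu_k$. By (26), the nonincreasing sequence $t_k=3\sup_{j>k}\tau_j$ satisfies $t_k\le Ce_k\ell_k$. Thus (16) yields

$$(e_{k+1}/e_1)^2\le C^k\prod_{j=1}^{k-n}e_j\ell_j\qquad(k>n).$$

Since $\ell_j\ge1$ for small $\epsilon$, Lemma 4.3 applies with $\alpha=2$. ∎

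The quadratic convergence known for zero residuals can be retained by adding the switching test of Fletcher and Xu [4].

**Corollary 4.6.** *In either method, set $L_{k+1}=0$ instead of updating whenever $f(x_{k+1})\le\frac12f(x_k)$. Assume the hypotheses of the corresponding theorem, with $\epsilon$ sufficiently small. If $r(x^*)\ne0$, the iterates are unchanged. If $r(x^*)=0$, they reach $x^*$ or converge to it Q-quadratically.*

*Proof.* Until the test is first met, the iterates stay within $Me_1$ of $x^*$. If $f(x^*)>0$, the test is therefore never met.

If $f(x^*)=0$, then $f(x_k)$ is comparable to $e_k^2$, so (19) forces the test to be met in an infinite run. When $L_k=0$ we have $B_k=I+O(e_k)$, and (14) gives $e_{k+1}\le Ce_k^2$. The test is then met again, and hence at every later iteration. ∎

## 5. Upper Bounds on the Order

By a *deterministic method* we mean any rule that computes $x_{k+1}$ from $x_j$, $r(x_j)$ and $A(x_j)$ for $j\le k$. Memory and arithmetic are unrestricted. A method that stops is regarded as repeating its last point.

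We shall perturb the problem without changing the values already observed. Brent, Winograd and Wolfe [2] used this idea to bound orders in one variable. Here each perturbation must also keep the solution away from the affine hull of the most recent points.

**Theorem 5.1.** *Let $n\ge2$ and $0<\epsilon\le1/10$, and let a deterministic method and a point $x_1$ be given.*

(a) *There is a problem* (1) *with $m=n+1$ and $r\in C^3$, satisfying* (A1) *and* (A2), *such that $\|G(x)-I\|\le\epsilon$ for all $x$, $\|x_1-x^*\|\le\epsilon$, and, for some $C$,*

$$\|x_k-x^*\|\ge\exp(-C\rho_{n-1}^{\,k})\qquad(k\ge1).$$

(b) *The same holds with $r\in C^\infty$ and with $\kappa_n$ in place of $\rho_{n-1}$.*

*Proof.* Translate so that $x_1=0$, put $p=n-1$, and let $\theta>0$ be small. Define $\varepsilon_j=1$ for $j\le0$, $\varepsilon_1=\theta$, and, for $k\ge1$,

$$\varepsilon_{k+1}=\theta^k\varepsilon_kR_k,\qquad R_k=\begin{cases}\varepsilon_{k-p}&\text{in case (a)},\\ \prod_{i\ge1}\varepsilon_{k-ip}^2&\text{in case (b)}.\end{cases}\tag{33}$$

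Fix $\bar x$ with $\|\bar x\|=2\theta$. Let $\|h\|_{C^i}$ denote the largest supremum norm of the derivatives of a function $h$ of orders $0,\dots,i$. To a function with $\|h\|_{C^3}\le\epsilon$ we associate the problem

$$r(x)=\begin{pmatrix}x-\bar x\\ \sqrt{1+2h(x)}\end{pmatrix},\qquad f(x)=\tfrac12\|x-\bar x\|^2+\tfrac12+h(x).\tag{34}$$

It has a unique minimizer and satisfies (A1), (A2) and $\|G(x)-I\|\le\epsilon$. The data at a point $x$ are determined by $h(x)$ and $\nabla h(x)$.

*The induction.* We construct smooth functions $h_1=0,h_2,\dots$, with corresponding minimizers $x_1^*=\bar x,x_2^*,\dots$. The point $x_{k+1}$ is the one that the method computes from the data of $h_k$ at $x_1,\dots,x_k$. Let $V_k$ be the affine hull of the points $x_j$ with $\max(1,k-p+1)\le j\le k$. We shall maintain:

1. $h_{k+1}-h_k$ and its gradient vanish at $x_1,\dots,x_k$;
2. $\|h_{k+1}-h_k\|_{C^3}\le Ck^3(9\theta)^k$, with $C$ independent of $\theta$;
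3. $\operatorname{dist}(x_k^*,V_k)\ge2\varepsilon_k$ and $\|x_{k+1}^*-x_k^*\|\le8\varepsilon_{k+1}$.

The first inequality in property 3 holds for $k=1$. For small $\theta$, property 2 ensures $\|h_k\|_{C^3}\le\epsilon$. Also $8\sum_{i>j}\varepsilon_i\le\varepsilon_j$ for $j\ge1$. Once $h_k$ has been constructed, property 3 therefore gives

$$\|x_k^*\|\le3\theta,\qquad\operatorname{dist}(x_k^*,V_j)\ge\varepsilon_j\quad(1\le j\le k).\tag{35}$$

The sets $V_k$ and $V_{k+1}$ are generated by at most $p+1=n$ points in all. Hence some affine function $H$, with unit gradient $\nu$, vanishes on both. If $|H(x_k^*)|\ge2\varepsilon_{k+1}$, take $h_{k+1}=h_k$. Assume from now on that $|H(x_k^*)|<2\varepsilon_{k+1}$.

By (35), for each $1\le j\le k$ there is an affine function $\varphi_j$ with

$$\varphi_j=0\ \text{ on }V_j,\qquad\varphi_j(x_k^*)=1,\qquad\|\nabla\varphi_j\|\le1/\varepsilon_j.$$

Let $\chi$ be a fixed smooth function, supported in the open unit ball and equal to one for $\|x\|\le\frac12$. Define

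$$W(x)=\begin{cases}\varphi_k(x)\,\chi\big((x-x_k^*)/R_k\big)&\text{in case (a)},\\[1mm] \varphi_k(x)\,\chi(x)\displaystyle\prod_{i\ge1,\ ip<k}\varphi_{k-ip}(x)^2&\text{in case (b)},\end{cases}$$

and put

$$h_{k+1}=h_k+\psi,\qquad\psi=6\varepsilon_{k+1}HW.$$

*Property 1.* For $k-p<j\le k$, both $H$ and $\varphi_k$ vanish at $x_j$. For $j\le k-p$, in case (a) the point $x_j$ lies outside the support of $W$, by (35). In case (b) one of the squared factors vanishes there. In all cases $\psi(x_j)=0$ and $\nabla\psi(x_j)=0$.

*Property 2.* In case (a), the functions $H$ and $\varepsilon_k\varphi_k$ are bounded by $2R_k$ on the support of $\psi$, and their gradients have norm at most one. Hence, for $0\le i\le3$,

$$\|\nabla^i\psi\|\le C(\varepsilon_{k+1}/\varepsilon_k)R_k^{2-i}=C\theta^kR_k^{3-i}\le C\theta^k.$$

In case (b), equation (33) shows that $\psi$ is $6\theta^k\chi$ times a product of at most $2k$ factors, each equal to $H$ or to some $\varepsilon_j\varphi_j$. On the unit ball these factors are bounded by 3, and their gradients have norm at most one. By the product rule,

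$$\|\psi\|_{C^i}\le C_ik^i(9\theta)^k\qquad\text{for every }i.\tag{36}$$

*Property 3.* In both cases $W(x_k^*)=1$ and $\|\nabla W(x_k^*)\|\le2k/\varepsilon_k$. Therefore

$$\nabla\psi(x_k^*)=6\varepsilon_{k+1}(\nu+\xi),\qquad\|\xi\|\le4k\theta^k\le\tfrac1{10}.$$

This vector is the gradient of the new objective at $x_k^*$. Thus $x_{k+1}^*-x_k^*=-\bar G^{-1}\nabla\psi(x_k^*)$, where $\bar G$ is an average of Hessians of the new objective and $\|\bar G^{-1}-I\|\le1/9$. It follows that

$$x_{k+1}^*-x_k^*=-6\varepsilon_{k+1}(\nu+\xi'),\qquad\|\xi'\|\le\tfrac14.$$

This displacement has norm at most $8\varepsilon_{k+1}$, and

$$\operatorname{dist}(x_{k+1}^*,V_{k+1})\ge|H(x_{k+1}^*)|\ge\big(\tfrac92-2\big)\varepsilon_{k+1}\ge2\varepsilon_{k+1}.$$

The induction is complete.

*The limit.* The functions $h_k$ converge in $C^3$ to a function $h$. In case (b), (36) shows that $h\in C^\infty$. By property 1, the method generates exactly $x_1,x_2,\dots$ on the corresponding problem (34). Its minimizer is $x^*=\lim x_k^*$, and (35) gives

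$$\|x_1-x^*\|\le3\theta\le\epsilon,\qquad\|x_k-x^*\|\ge\varepsilon_k.$$

It remains to estimate $b_k=-\log\varepsilon_k$. Let $t=\rho_{n-1}$ in case (a) and $t=\kappa_n$ in case (b). By (5),

$$t=1+t^{-p}\ \text{ in case (a)},\qquad t=1+2\sum_{i\ge1}t^{-ip}\ \text{ in case (b)}.$$

Taking logarithms in (33), we find that $M_k=\max_{j\le k}b_jt^{-j}$ satisfies

$$M_{k+1}\le M_k+k\,t^{-k-1}\log(1/\theta).$$

So $M_k$ is bounded, and $\varepsilon_k\ge\exp(-Ct^k)$. ∎

For $n\ge2$, let $\rho_n^*$ be the supremum of the local R-orders that deterministic methods can guarantee on all problems satisfying (A1) and (A2). Theorems 4.4 and 5.1 give

$$\rho_n\le\rho_n^*\le\rho_{n-1}<\rho_n^{\,n/(n-1)}.\tag{37}$$

The last inequality holds because

$$\rho_{n-1}^{\,n-1}=\frac1{\rho_{n-1}-1}<\frac1{\rho_n-1}=\rho_n^{\,n}.$$

Thus Method I attains at least the fraction $1-1/n$ of the optimal value of the logarithm of the order.

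If $t$ is any of $\sigma_n,\rho_n,\rho_{n-1},\kappa_n$, then $t^n(t-1)$ lies between positive absolute constants. So $y=n\log t$ satisfies $y\exp y\asymp n$, and

$$t=1+\frac{\log n-\log\log n+O(1)}n\qquad(n\to\infty).\tag{38}$$

Both methods therefore attain the two leading terms of the optimal order. Infinite differentiability of the residuals does not change these terms.

Finally we compare with Brent's secant methods [1]. They have order $(j+\sqrt{j^2+4})/2$ for a cycle of $n+j-1$ evaluations, $j\ge1$, and this order is the positive root of $T-1/T=j$. Put $\xi=\rho_n-1=\rho_n^{-n}$ and $T=\rho_n^{\,n+j-1}$. Bernoulli's inequality gives $T\ge1/\xi+j-1$, and $1/T\le\xi$. For $n\ge2$ we have $\xi<(\sqrt5-1)/2$, so $T-1/T>j$. Hence $\rho_n$ exceeds the order per evaluation of each of these methods. Table 1 lists some values.

**Table 1. Orders per evaluation**

| $n$ | Brent, best $j$ | Method II, $\sigma_n$ | Method I, $\rho_n$ | Upper bound, $\rho_{n-1}$ |
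|---|---|---|---|---|
| 2 | 1.348 | 1.297 | 1.466 | 1.618 |
| 3 | 1.272 | 1.254 | 1.380 | 1.466 |
| 5 | 1.201 | 1.201 | 1.285 | 1.325 |
| 10 | 1.131 | 1.138 | 1.184 | 1.197 |

## 6. Conclusion

Under (A1) and (A2), the factorized formula of Xu, Ma and Kong can be used to obtain a nearly optimal local R-order together with Q-superlinear convergence, including on problems with nonzero residual. Reusing earlier pairs gives every member of the convex class an order of at least $\rho_n$, while for $n\ge2$ no deterministic method with the same information can guarantee more than $\rho_{n-1}$. One sized update per iteration already attains the expansion (38), provided that the initial matrix does not exceed the Hessian.

The convergence results are local and assume exact arithmetic. No numerical experiments are reported. The exact position of $\rho_n^*$ in the interval (37), and the exact worst-case order of Method II, are not determined here.
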